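\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amssymb,amsmath}
\def\opt{{\mathrm{O}\textsc{pt}}}
\def\bn{{\mathbf{n}}}
\allowdisplaybreaks

\begin{document}

\title{On the Trade-off between Fairness and the Number of Players\\ in Best Response Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study best response dynamics in congestion games when time is divided into rounds of $T$ moves and each of the $n$ players moves at least once and at most $\beta\ge 2$ times per round. For linear delays, Fanelli, Moscardelli and Skopalik proved that the social cost is within a factor $O(\beta)$ of the optimum after $\lceil\log\log n\rceil$ rounds. For the same number of rounds, we improve the factor to $O\bigl(m^{1-1/(2^{L+1}-1)}\bigr)$, where $m=\min\{n,\beta\}$ and $L=\lceil\log_m\max\{n,\beta\}\rceil$. We prove a lower bound of the same form, with the floor in place of the ceiling, for any prescribed number of rounds. Thus the worst-case ratio is determined up to a constant whenever one of $n,\beta$ is an integer power of the other. It is $\Theta(n^{2/3})$ for $\beta=n$, and it has order $\beta$ exactly when $n\ge\beta^{\log\log\beta-O(1)}$. With no restriction on $\beta$ we obtain the ratio $O(T^{2/5})$, which is tight for $2n\le T\le n^{5/3}$. All these results are proved, with exponents depending on the degree, for polynomial delays of any fixed degree with nonnegative coefficients.
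\end{abstract}

\centerline{{\bf Keywords}: Congestion Games, Best Response Dynamics, Fairness, Approximation Ratio.}

\section{Introduction}

In a congestion game each of $n$ selfish players picks a set of resources from her own list of strategies. She pays the delays of these resources, and a delay grows with the number of users. The social cost of a state is the total payment, and its approximation ratio is the social cost divided by the least possible one. We ask which ratio is guaranteed when the players start anywhere and repeatedly play best responses, in an order chosen by an adversary. The adversary must be restricted for the question to make sense. We require that in each round of $T$ moves every player moves at least once (\emph{liveness}) and at most $\beta$ times (\emph{fairness}).

{\bf Related work.}
Improving moves always lead to a pure Nash equilibrium \cite{R73}. Equilibria have ratio at most $5/2$ for linear delays, and a ratio bounded in terms of the degree for polynomial ones \cite{AAE05,CK05}. However, reaching one may take exponentially many moves \cite{FPT04,ARV08}, which motivates the study of the states visited on the way.

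Christodoulou, Mirrokni and Sidiropoulos \cite{CMS06} analyzed short best response walks in linear games and obtained the ratio $\Theta(n)$ for a single round. Fanelli, Flammini and Moscardelli \cite{FFM12} showed that, for constant $\beta$, a constant ratio is reached after $\Theta(\log\log n)$ rounds and in general not earlier. Weighted players and polynomial delays are treated in \cite{FM11}. In contrast, Awerbuch et al.\ \cite{AAEMS08} showed that under liveness alone the ratio may remain $\Omega(\sqrt n/\log n)$ for exponentially long.

The closest work to ours is by Fanelli, Moscardelli and Skopalik \cite{FMS12}, whose bounds for general $\beta$ are the best we know of. For linear games they proved the ratio $O(\beta)$ after $\lceil\log\log n\rceil$ rounds. They complemented it with a lower bound of $\Omega(\beta^{1-\epsilon})$ for fixed $\epsilon>0$ and $\beta=O(n^{1/\log(1/\epsilon)})$, and with one of $\Omega(n^{1/4}/\log n)$ for $T=O(n)$. They also showed that $\beta$ plays no role in symmetric games, so our concern is the general, asymmetric case.

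{\bf Our Contribution.}
We show that the guarantee depends on $n$ and $\beta$ jointly, and our bounds treat the two symmetrically. Let $m=\min\{n,\beta\}\ge2$ and $M=\max\{n,\beta\}$. For delays that are polynomials of degree at most $d$ with nonnegative coefficients, and an integer $L\ge1$, put
\[
\epsilon_L=\frac{1}{(1+1/d)^{L+1}-1}.
\]
If $M\le m^L$, the ratio after $\lceil\log_{1+1/d}\log n\rceil$ rounds is $O(m^{d-\epsilon_L})$ (Theorem \ref{thm:ub}). If $M\ge m^L$, it can remain $\Omega(m^{d-\epsilon_L})$ for any prescribed number of rounds (Theorem \ref{thm:lb}). The constants depend on $d$ only, and in particular not on $L$. Under liveness alone we prove the ratio $O(T^{d(d+1)/(3d+2)})$, and we show that it is tight for $2n\le T\le n^{(3d+2)/(2d+1)}$ (Theorems \ref{thm:live} and \ref{thm:livelb}).

For linear games, Theorem \ref{thm:ub} improves the $O(\beta)$ bound of \cite{FMS12} by a polynomial factor whenever $\beta=n^{\Omega(1)}$, with no increase in the number of rounds. Some cases are listed below.

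\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
Linear delays & Lower bound in \cite{FMS12} & Upper bound in \cite{FMS12} & This paper\\
\hline
$\beta\le n^{1/\log\log n}$ & $\Omega(\beta^{1-\epsilon})$ & $O(\beta)$ & $\Theta(\beta)$\\
$n=\beta^2$ & $\Omega(\beta^{3/4})$ & $O(\beta)$ & $\Theta(\beta^{6/7})$\\
$\beta=n$ & $\Omega(n^{1/2})$ & $O(n)$ & $\Theta(n^{2/3})$\\
$\beta=n^2$ & $\Omega(n^{1/2})$ & $O(n)$ & $\Theta(n^{6/7})$\\
$\beta\ge n^{\log\log n}$ & $\Omega(n^{1/2})$ & $O(n)$ & $\Theta(n)$\\
$T=2n$, $\beta$ unrestricted & $\Omega(n^{1/4}/\log n)$ & $O(n)$ & $\Theta(n^{2/5})$\\
\hline
\end{tabular}
\end{center}

The last section of the 2011 preprint of \cite{FMS12} states without proof that, for polynomial delays, the ratio is $O(\beta)$ times the price of anarchy. Theorem \ref{thm:lb} shows that this fails for every fixed $d\ge2$, since then $d-\epsilon_L\ge 6/5$.

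Two limitations should be noted. When $\log_m M$ is not an integer, our two bounds use consecutive values of $L$ and need not coincide. Also, the size of our lower bound games grows polynomially with the prescribed number of rounds, whereas \cite{FMS12} obtains exponentially many rounds from polynomially many strategies.

Section \ref{sec:model} fixes the notation. Section \ref{sec:fair} contains the bounds in terms of $n$ and $\beta$, and Section \ref{sec:live} those in terms of $T$. Section \ref{sec:concl} lists open problems.

\section{Model and Definitions}\label{sec:model}

A \emph{congestion game} has players $1,\dots,n$, a finite set $E$ of resources, a strategy set $\Sigma_i\subseteq 2^E$ for each player $i$, and a delay function $f_e$ for each resource $e$. In a state $S=(s_1,\dots,s_n)$, the \emph{congestion} $n_e(S)$ is the number of players whose strategy contains $e$. Player $i$ pays $c_i(S)=\sum_{e\in s_i}f_e(n_e(S))$, and the social cost is $C(S)=\sum_i c_i(S)$. We fix a state $S^*=(s_1^*,\dots,s_n^*)$ of minimum social cost $\opt$, assumed positive. The \emph{approximation ratio} of $S$ is $C(S)/\opt$.

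The game has \emph{degree $d$}, for an integer $d\ge1$, if every $f_e$ is a polynomial of degree at most $d$ with nonnegative coefficients. Any such polynomial $f$ is nondecreasing on $[0,\infty)$ and satisfies
\begin{equation}\label{eq:poly}
f(\lambda x)\le\lambda^d f(x)\quad(\lambda\ge1,\ x\ge0),\qquad\qquad
\sum_{j=1}^{y}f(j)\ge\int_0^y f\ge\frac{y f(y)}{d+1}\quad(y\in\mathbb{N}).
\end{equation}
In particular $f(x+y)\le 2^d(f(x)+f(y))$.

A \emph{best response}, or \emph{move}, of a player replaces her strategy by a cheapest one given the strategies of the others. If her current strategy is a cheapest one she keeps it, and this still counts as a move. A \emph{dynamics} is a sequence of moves. Rosenthal's potential $\Phi(S)=\sum_e\sum_{j=1}^{n_e(S)}f_e(j)$ never increases along a dynamics \cite{R73}, and $\Phi\le C\le(d+1)\Phi$ by (\ref{eq:poly}). Hence every state that follows $S$ costs at most $(d+1)C(S)$.

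We use the terminology of \cite{FMS12}. A \emph{$T$-covering} is a sequence of $T$ moves that includes a move of every player. It is \emph{$\beta$-bounded} if it includes at most $\beta$ moves of each player.

\begin{definition}[Liveness and Fairness]
A concatenation of $T$-coverings is said to satisfy the \emph{$T$-Minimum Liveness Condition}. If all these coverings are $\beta$-bounded, it satisfies the \emph{$(T,\beta)$-Fairness Condition}.
\end{definition}

Throughout, $n\ge3$ and $\beta\ge2$ are integers, $m=\min\{n,\beta\}$, $M=\max\{n,\beta\}$, and $\log$ is to base $2$. The constants hidden in $O$, $\Omega$, $\Theta$ and $\lesssim$ depend only on $d$. We set
\[
\alpha=\frac{d}{d+1},\qquad k_0=\lceil\log_{1/\alpha}\log n\rceil ,
\]
so that $k_0=\lceil\log\log n\rceil$ for linear games. For $L\ge1$, the number $\epsilon_L=\alpha^{L+1}/(1-\alpha^{L+1})$ satisfies
\begin{equation}\label{eq:eps}
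(1+\epsilon_L)\,\alpha^{L+1}=\epsilon_L,\qquad
\alpha^{L+1}\le\epsilon_L\le d\,\alpha^L,\qquad
d-\epsilon_L\ge d-\epsilon_1=\frac{d(d+1)}{2d+1}.
\end{equation}

\section{The Impact of Fairness and of the Number of Players}\label{sec:fair}

Subsection \ref{sub:ub} bounds the ratio reached after $k_0$ coverings, and Subsection \ref{sub:lb} constructs the corresponding bad dynamics.

\subsection{Upper bound}\label{sub:ub}

We scale the delays so that $\opt=1$. For a vector $z\in\mathbb{R}_{\ge0}^E$ let $\Psi(z)=\sum_e z_ef_e(z_e)$. Then $\Psi$ is monotone and $\Psi(y+z)\lesssim\Psi(y)+\Psi(z)$. Inequalities and maxima of vectors are meant componentwise.

Consider one $T$-covering $(S^0,\dots,S^T)$. Move $t\in\{1,\dots,T\}$ is made by player $\pi(t)$ and leads from $S^{t-1}$ to $S^t$. Its \emph{immediate cost} is $\gamma_t=c_{\pi(t)}(S^t)$, and $\gamma(D)=\sum_{t\in D}\gamma_t$ for a set $D$ of moves. For a \emph{time} $x\in\{0,\dots,T\}$ let $\bn^x$ be the congestion vector of $S^x$, so that $C(S^x)=\Psi(\bn^x)$. The mover could have chosen her strategy in $S^*$, and therefore
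\begin{equation}\label{eq:br}
\gamma_t\le\phi_t(\bn^{t-1}),\qquad\text{where}\quad \phi_t(z)=\sum_{e\in s^*_{\pi(t)}}f_e(z_e+1).
\end{equation}
The polynomial $f_e(x+1)$ also satisfies (\ref{eq:poly}), so $\phi_t(y+z)\lesssim\phi_t(y)+\phi_t(z)$.

We say that move $t$ is \emph{visible} at time $x\ge t$ if $\pi(t)$ makes no move in $(t,x]$. For a set $X$ of times, $V(X)$ denotes the set of moves visible at some time in $X$. If $x<x'$ are consecutive elements of $X\cup\{0\}$, then every move of $V(X)\cap(x,x']$ is visible at $x'$, so this set has at most one move per player.

Given a target ratio $\Lambda\ge1$, we work with three quantities:
\begin{itemize}
\item $P=\sum_{i=1}^n\max\{\gamma_t:\pi(t)=i\}$;
\item $Q=\max\{\Lambda,\,C(S^0),\,P\}$;
\item $F(q)=\max\{\gamma(V(X)):|X|\le q\}$, for real $q\ge1$.
\end{itemize}
The function $F$ is nondecreasing and $F(1)\le P$. If the covering is $\beta$-bounded, then $F(q)\le\beta P$ for every $q$.

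The outer scheme of the proof is that of \cite{FFM12,FMS12}: congestion is charged to immediate costs, and the social cost is shown to contract from one covering to the next. Lemmata \ref{lem:build}--\ref{lem:contract} set up this scheme in a form that can be localized in time, and they hold for all $T$-coverings. The new ingredient is $F$, the cost seen by an observer who looks at the game only $q$ times. Lemma \ref{lem:P} bounds $P$ in terms of $F(n)$. Lemma \ref{lem:fine} relates $F(q)$ to $F(nq)$, while Lemma \ref{lem:coarse} relates it to $F(q/\beta)$. Lemma \ref{lem:solve} iterates one of these two relations $L$ times, until the observer sees either almost everything or almost nothing.

For times $u\le x$, let $y_e(u,x)$ be the number of players who use $e$ in $S^x$ and have moved in $(u,x]$. Clearly
\begin{equation}\label{eq:y}
\bn^x\le\bn^u+y(u,x).
\end{equation}
Let $Y(u,v;X)$ be the maximum of the vectors $y(u,x)$ over $x\in X\cap(u,v]$, or the zero vector if there is no such $x$.

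\begin{lemma}\label{lem:build}
For all times $u\le v$ and every set $X$ of times, $\Psi(Y(u,v;X))\le(d+1)\,\gamma\bigl(V(X)\cap(u,v]\bigr)$.
\end{lemma}
\begin{proof}
Write $Y=Y(u,v;X)$. Fix $e$ with $Y_e>0$ and a time $x\in X\cap(u,v]$ with $y_e(u,x)=Y_e$. For each of the $Y_e$ players counted, take her last move up to time $x$. These moves belong to $V(X)\cap(u,v]$. Each of these players stays on $e$ from that move until time $x$, so the congestion of $e$ is at least $j$ right after the $j$-th of the moves. Thus $e$ contributes at least $\sum_{j=1}^{Y_e}f_e(j)\ge Y_ef_e(Y_e)/(d+1)$ to $\gamma(V(X)\cap(u,v])$. Summing over $e$ gives the claim.
\qed
\end{proof}

The next lemma is an inequality of H\"older type. It gains from the moves of each player being spread over many classes.

\begin{lemma}\label{lem:holder}
Let a set $D$ of moves be partitioned into classes $D_a$, and let a vector $z^a\ge0$ be given for each class. If every player has at most $b$ moves in $D$ and at most $r$ moves in each class, then
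\[
\sum_a\sum_{t\in D_a}\phi_t(z^a)\lesssim b+b^{1-\alpha}\Bigl(r\sum_a\Psi(z^a)\Bigr)^{\alpha}.
\]
\end{lemma}
\begin{proof}
Let $o_e=n_e(S^*)$ and $W=\sum_a\Psi(z^a)$. Only resources with $o_e\ge1$ occur on the left. For such a resource, $z\ge0$ and $\lambda\ge1$, distinguishing the cases $z\le\lambda o_e$ and $z>\lambda o_e$ gives
\[
f_e(z+1)\le 2^d\Bigl(\lambda^df_e(o_e)+\frac{zf_e(z)}{\lambda o_e}\Bigr).
\]
Resource $e$ occurs for at most $b\,o_e$ moves in total, and for at most $r\,o_e$ moves of each class. Since $\sum_eo_ef_e(o_e)=1$, the left side of the claim is at most $2^d(b\lambda^d+rW/\lambda)$. For $\lambda=\max\{1,(rW/b)^{1/(d+1)}\}$ this is at most $2^{d+1}b\lambda^d$, as required.
\qed
\end{proof}

\begin{lemma}\label{lem:P}
Every $T$-covering has the following properties.
\begin{itemize}
\item[(i)] $C(S^T)\le(d+1)P$.
\item[(ii)] If $|X|\le q$ and $Z=\max_{x\in X\cup\{0\}}\bn^x$, then $\Psi(Z)\lesssim Q+F(q)$. In particular, $C(S^x)\lesssim Q$ for all $x$.
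\item[(iii)] $P\lesssim(Q+F(n))^\alpha$.
\end{itemize}
\end{lemma}
\begin{proof}
Since everybody moves, $\bn^T=y(0,T)$, and (i) is Lemma \ref{lem:build} with $X=\{T\}$. For (ii), apply Lemma \ref{lem:build} to the bound $Z\le\bn^0+Y(0,T;X)$, and recall that $F(1)\le P\le Q$. For (iii), let $D$ consist of one move of maximum immediate cost for each player, and let $X=\{t-1:t\in D\}$. With $Z$ as in (ii), inequality (\ref{eq:br}) and Lemma \ref{lem:holder}, used with one class and $b=r=1$, give
\[
P\le\sum_{t\in D}\phi_t(Z)\lesssim 1+\Psi(Z)^\alpha\lesssim(Q+F(n))^\alpha .
\]
\qed
\end{proof}

\begin{lemma}\label{lem:contract}
Suppose that, for a fixed $\Lambda\ge1$, all the $T$-coverings of a dynamics satisfy
\begin{equation}\label{eq:goal}
P\lesssim\Lambda^{1-\alpha}Q^\alpha .
\end{equation}
Then every state reached after at least $Tk_0$ moves has cost $O(\Lambda)$.
\end{lemma}
\begin{proof}
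If $Q=P$, then (\ref{eq:goal}) gives $P\lesssim\Lambda$. Hence in all cases $P/\Lambda\lesssim\max\{1,C(S^0)/\Lambda\}^\alpha$. Let $C_j$ be the social cost after $j$ coverings and $\kappa_j=\max\{1,C_j/\Lambda\}$. By Lemma \ref{lem:P}(i), $\kappa_{j+1}\le c\,\kappa_j^\alpha$ for a constant $c\ge1$, and so $\kappa_k\le c^{d+1}\kappa_1^{\alpha^{k-1}}$.

A move of player $i$ costs at most $\sum_{e\in s_i^*}f_e(n)\le n^dc_i(S^*)$. Thus $P\le n^d$ in every covering, and $\kappa_1\le(d+1)n^d$. As $\alpha^{k_0}\le1/\log n$, we obtain $\kappa_{k_0}=O(1)$. Later states cost at most $d+1$ times as much.
\qed
\end{proof}

For the rest of this subsection the covering is $\beta$-bounded.

\begin{lemma}\label{lem:fine}
For every $q\ge1$, with $b=\min\{q,\beta\}$, we have $F(q)\lesssim b^{1-\alpha}\bigl(qQ+F(nq)\bigr)^\alpha$.
\end{lemma}
\begin{proof}
Let $X=\{x_1<\dots<x_s\}$ attain $F(q)$, with $s\le q$ and $x_1>0$, and put $x_0=0$. For $0\le a<s$ let $D_a=V(X)\cap(x_a,x_{a+1}]$. These sets partition $V(X)$. Every player has at most one move in each of them, and at most $b$ moves in all.

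The set $X'=\{t-1:t\in V(X)\}$ has at most $nq$ elements. Let $Y^a=Y(x_a,x_{a+1};X')$. By (\ref{eq:y}), $\bn^{t-1}\le\bn^{x_a}+Y^a$ for all $t\in D_a$. The intervals $(x_a,x_{a+1}]$ are disjoint, so Lemma \ref{lem:build} gives $\sum_a\Psi(Y^a)\le(d+1)F(nq)$. By (\ref{eq:br}) and Lemma \ref{lem:holder} with $r=1$,
\begin{equation}\label{eq:split}
F(q)\lesssim b+b^{1-\alpha}F(nq)^\alpha+\sum_{a}\sum_{t\in D_a}\phi_t(\bn^{x_a}).
\end{equation}
Lemma \ref{lem:P}(ii) gives $\sum_a\Psi(\bn^{x_a})\lesssim qQ$. By Lemma \ref{lem:holder} again, the double sum is $O(b+b^{1-\alpha}(qQ)^\alpha)$. Finally, $b\le b^{1-\alpha}(qQ)^\alpha$.
\qed
\end{proof}

For $q$ much larger than $\beta$, it is wasteful to treat the vectors $\bn^{x_a}$ as unrelated. We decompose them into increments over dyadic intervals, as in the classical chaining method for stochastic processes (see \cite{T05}). For $j\ge1$ let
\[
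\Gamma_j=\sup_{w\ge1}\frac{F(\beta^jw)}{w^\alpha}.
\]

\begin{lemma}\label{lem:coarse}
If $Q\ge\sqrt\beta$, then $\Gamma_1\lesssim\beta Q^\alpha$, and $\Gamma_{j+1}\lesssim\beta(Q+\Gamma_j)^\alpha$ for all $j\ge1$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:fine} and the bound $F\le\beta Q$ give $F(\beta w)\lesssim\beta^{1-\alpha}(\beta wQ+\beta Q)^\alpha\lesssim\beta Q^\alpha w^\alpha$, which is the first claim.

For the second, let $q=\beta^{j+1}w$ with $w\ge1$, and keep the notation of the previous proof. Now $b=\beta$, and the first two terms of (\ref{eq:split}) are $O(\beta Q^\alpha)$. It remains to bound the double sum.

Let $J=\lceil\log\beta\rceil$. For $0\le h\le J$ put $a(h)=2^h\lfloor a/2^h\rfloor$, and let $X_h$ be the set of times $x_a$ whose index is a positive multiple of $2^h$. Then $|X_h|\le q/2^h$. Repeated use of (\ref{eq:y}) gives
\[
\bn^{x_a}\le Z+\sum_{h=0}^{J-1}z^{a,h},\qquad\text{where}\quad
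Z=\max_{x\in X_J\cup\{0\}}\bn^x,\quad z^{a,h}=y(x_{a(h+1)},x_{a(h)}).
\]
Since $\sum_{i\ge1}i^{-2}<2$, we have $\sum_hz^{a,h}\le2\max_h(J-h)^2z^{a,h}$. Therefore, by (\ref{eq:poly}),
\begin{equation}\label{eq:chain}
\phi_t(\bn^{x_a})\lesssim\phi_t(Z)+\sum_{h=0}^{J-1}(J-h)^{2d}\,\phi_t(z^{a,h}).
\end{equation}

For the first term we use Lemma \ref{lem:holder} with one class and $b=r=\beta$, followed by Lemma \ref{lem:P}(ii):
\[
\sum_{t\in V(X)}\phi_t(Z)\lesssim\beta\bigl(Q+F(q/\beta)\bigr)^\alpha\le\beta(Q+\Gamma_j)^\alpha w^\alpha .
\]

Next fix $h<J$, and merge the sets $D_a$ with the same value of $a(h)$ into one class. A player has at most $2^h$ moves in a class, and the vector $z^{a,h}$ depends only on the class. This vector is zero unless $a(h+1)=a(h)-2^h$. Hence the classes with a nonzero vector have pairwise disjoint intervals $(x_{a(h+1)},x_{a(h)}]$, each ending in $X_h$. By Lemma \ref{lem:build}, the values $\Psi(z^{a,h})$, one for each class, sum to at most $(d+1)F(q/2^h)$. Moreover $2^h<\beta$, so $F(q/2^h)\le\Gamma_j(w\beta/2^h)^\alpha$. Lemma \ref{lem:holder} with $r=2^h$ now yields
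\[
\sum_a\sum_{t\in D_a}\phi_t(z^{a,h})
\lesssim\beta+\beta^{1-\alpha}\Bigl(2^h\,\Gamma_j\Bigl(\frac{w\beta}{2^h}\Bigr)^{\alpha}\Bigr)^{\alpha}
=\beta+\beta\,\Gamma_j^\alpha\, w^{\alpha^2}\Bigl(\frac{2^h}{\beta}\Bigr)^{\alpha(1-\alpha)}.
\]

We multiply by $(J-h)^{2d}$ and sum over $h$. The terms $\beta$ contribute at most $\beta J^{2d+1}$, which is $O(\beta Q^\alpha)$ because $Q\ge\sqrt\beta$. The other terms contribute $O(\beta\Gamma_j^\alpha w^\alpha)$, because $2^h/\beta\le2^{1-(J-h)}$ and the series $\sum_i i^{2d}2^{-i\alpha(1-\alpha)}$ converges. Together with (\ref{eq:split}) and (\ref{eq:chain}), this gives $F(q)\lesssim\beta(Q+\Gamma_j)^\alpha w^\alpha$.
\qed
\end{proof}

\begin{lemma}\label{lem:solve}
If $M\le m^L$ for an integer $L\ge1$, then every $\beta$-bounded $T$-covering satisfies (\ref{eq:goal}) with $\Lambda=m^{d-\epsilon_L}$.
\end{lemma}
\begin{proof}
We first exhibit numbers $g_0,\dots,g_L\ge0$ such that, for a constant $c$ depending only on $d$,
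\begin{equation}\label{eq:rec}
g_0\le Q,\qquad g_{j+1}\le c\,m\,(Q+g_j)^\alpha\quad(0\le j<L),\qquad F(n)\le g_L .
\end{equation}

If $m=\beta$, take $g_0=Q$ and $g_j=\Gamma_j$ for $j\ge1$. Lemma \ref{lem:coarse} applies, since $Q\ge\Lambda\ge\beta^{2/3}$ by (\ref{eq:eps}). Also $F(n)\le F(\beta^L)\le\Gamma_L$.

If $m=n$, take $g_j=F(n^{L+1-j})/n^{L-j}$. Then $g_0\le\beta P/n^L\le Q$ and $g_L=F(n)$. For $q=n^{L-j}$, Lemma \ref{lem:fine} gives $F(q)\lesssim q^{1-\alpha}(qQ+qg_j)^\alpha=q(Q+g_j)^\alpha$. As $g_{j+1}=nF(q)/q$, (\ref{eq:rec}) holds in this case too.

To solve the recurrence, let $U_j=m^{d+1}(Q/m^{d+1})^{\alpha^j}$. This sequence is monotone, with $U_0=Q$ and $U_{j+1}=mU_j^\alpha$. Choose a constant $c'\ge1$ with $c(2c')^\alpha\le c'$. We claim that $g_j\le c'\max\{Q,U_j\}$. This is true for $j=0$, and if it is true for $j$, then
\[
g_{j+1}\le c(2c')^\alpha\, m\max\{U_0,U_j\}^\alpha\le c'\max\{U_1,U_{j+1}\}\le c'\max\{Q,U_{j+1}\},
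\]
where the last step uses monotonicity. Lemma \ref{lem:P}(iii) now gives
\[
P\lesssim Q^\alpha+U_L^\alpha=Q^\alpha+m^d\Bigl(\frac{Q}{m^{d+1}}\Bigr)^{\alpha^{L+1}}
=Q^\alpha+\Lambda\Bigl(\frac Q\Lambda\Bigr)^{\alpha^{L+1}},
\]
the last equality being the identity in (\ref{eq:eps}). Since $Q\ge\Lambda\ge1$, both terms are at most $\Lambda^{1-\alpha}Q^\alpha$.
\qed
\end{proof}

Lemmata \ref{lem:contract} and \ref{lem:solve} together prove our main result.

\begin{theorem}\label{thm:ub}
Consider a congestion game of degree $d$ with $n$ players, and a dynamics that starts in any state and satisfies the $(T,\beta)$-Fairness Condition. If $L\ge1$ is an integer with $M\le m^L$, then every state $S$ reached after at least $Tk_0$ best responses satisfies
\[
\frac{C(S)}{\opt}=O\bigl(m^{d-\epsilon_L}\bigr).
\]
For linear games, the ratio is $O\bigl(m^{1-1/(2^{L+1}-1)}\bigr)$ after $T\lceil\log\log n\rceil$ best responses.
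\end{theorem}

\subsection{Lower bound}\label{sub:lb}

\begin{theorem}\label{thm:lb}
Let $L\ge1$ be an integer with $M\ge m^L$. For every $k\ge1$ there are a congestion game with $n$ players and delays of the form $a_ex^d$, a value $T$, and a dynamics consisting of $k$ $\beta$-bounded $T$-coverings, all of whose states have approximation ratio $\Omega(m^{d-\epsilon_L})$.
\end{theorem}

We take several ideas from the construction in \cite{FMS12}. There, players are arranged in a tree of levels, each level congests the optimal strategies of the next one, resources are left in the reverse order of arrival, and auxiliary players steer the others through address resources. We add four ingredients:
\begin{itemize}
\item The last level congests the first one, which improves the exponent.
\item A second arrangement of the levels spends moves instead of players, and handles $\beta>n$.
\item The levels have geometric weights, so that no factor $L$ is lost.
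\item The addresses lose a constant factor instead of $\log\beta$.
\end{itemize}

The proof has three steps. We show how to enforce a prescribed sequence of moves, we describe two such sequences, and we choose their parameters.

\paragraph{Scripts.}
Consider a set of \emph{actors} and a set of \emph{main resources} with delays $a_ex^d$, $a_e>0$. Each actor $i$ has a \emph{price} $p_i>0$ and a nonempty set of main resources, her \emph{home}. Homes are pairwise disjoint. At any time each actor occupies a possibly empty set of main resources, her \emph{position}. The \emph{delay} of a set of resources is the sum of their delays under the current positions.

A \emph{script} consists of initial positions and a finite sequence of \emph{steps}. In a step one actor takes a position, which may equal her previous one. The script is \emph{admissible} if the following hold for every actor $i$.
\begin{itemize}
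\item[(A1)] Initially, and right after each of her steps, the delay of her position is at most $p_i$. It has the same value right before her next step, if there is one.
\item[(A2)] Right before each of her steps, the delay of her home is at least $10p_i$.
\end{itemize}

\begin{lemma}\label{lem:script}
For every admissible script there is a game with delays of the form $a_ex^d$ and two players per actor, together with a dynamics in which each step is replaced by one best response of each of the actor's two players. All its states have approximation ratio at least $10\sum_ip_i/(2^{d+1}A)$, where $A$ is the sum of the coefficients $a_e$ over all homes.
\end{lemma}
\begin{proof}
Fix an actor with price $p$ who makes $\ell$ steps. Let $z_0,\dots,z_\ell$ be her successive positions, and let $\delta_j\le p$ be the delay of $z_j$ when it is taken. Put $\eta_j=p/(j+1)$.

We give the actor her own set $R$ of address resources, with equal coefficients summing to $16p$. We need subsets $R_{-1},R_0,\dots,R_\ell$, each forming half of $R$, any three of which are independent events under the uniform distribution. A standard construction (see \cite{ABI86}) provides them. Take $R=\mathbb{F}_2^{\,r+1}$ with $r=\lceil\log(\ell+2)\rceil$, choose distinct vectors $\xi_j$ with first coordinate $1$, and let $R_j=\{v:\langle\xi_j,v\rangle=1\}$. Any three of the $\xi_j$ are linearly independent.

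The two players are called the \emph{worker} and the \emph{guide}. Both have the actor's home as a strategy. For $0\le j\le\ell$, they also have the respective strategies
\[
s_j=z_j\cup R_j\cup\{e_j\}\qquad\text{and}\qquad s'_j=\bigl(R\setminus(R_{j-1}\cup R_j)\bigr)\cup\{e'_j\}.
\]
Here $e_j$ and $e'_j$ occur in no other strategy, and have coefficients $p-\delta_j+\eta_j$ and $\eta_j$. The strategies $s_a$ and $s'_b$ are disjoint if $a\in\{b-1,b\}$. Otherwise they share one eighth of $R$, which adds $(2^d-1)\cdot2p\ge2p$ to the cost of both players.

The two players start at $(s_0,s'_0)$. The actor's $j$-th step is replaced by a move of the guide from $s'_{j-1}$ to $s'_j$, followed by a move of the worker from $s_{j-1}$ to $s_j$. The main resources are then congested exactly as in the script. By (A2), at either move the home would cost the mover at least $10p$.

When the guide moves, the worker plays $s_{j-1}$. Then $s'_{j-1}$ costs $4p+\eta_{j-1}$, $s'_j$ costs $4p+\eta_j$, and every other $s'_b$ costs at least $6p$.

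When the worker moves, the guide plays $s'_j$. By (A1), $s_{j-1}$ costs $\delta_{j-1}+8p+(p-\delta_{j-1}+\eta_{j-1})=9p+\eta_{j-1}$. Likewise, switching to $s_j$ costs $9p+\eta_j$, and every other $s_a$ costs at least $10p$.

Since $\eta_j<\eta_{j-1}\le p$, both moves are unique and strictly improving best responses. Throughout the dynamics the two players together pay at least $12p$ for address resources. If instead all players choose their homes, the social cost is $2^{d+1}A$.
\qed
\end{proof}

\paragraph{Two arrangements of the levels.}
Let $B_0,\dots,B_L$ and $H_0,\dots,H_L$ be positive integers, all powers of two, such that
\begin{align}
H_j&\le B_{j-1}, & 20\,H_j^{d+1}&\le B_jH_{j-1}^d \qquad(1\le j\le L),\label{eq:c1}\\
H_0&\le B_L, & 10\,H_0^{d+1}&\le H_L^d.\label{eq:c2}
\end{align}

\begin{lemma}\label{lem:levels}
Assume (\ref{eq:c1}) and (\ref{eq:c2}). For every $k$ there are admissible scripts of the following two kinds. Both have actors in levels $0,\dots,L$ and consist of $k$ identical rounds, and for both the bound of Lemma \ref{lem:script} is at least $H_L^d/2^{d+2}$.
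\begin{itemize}
\item[(a)] Level $j<L$ has $(B_1\cdots B_j)B_j$ actors, each making $2B_{j+1}$ steps per round. Level $L$ has $B_1\cdots B_L$ actors, each making one step per round.
\item[(b)] Level $j$ has $B_j$ actors, each making $\prod_{h=j+1}^L(2B_h)$ steps per round.
\end{itemize}
\end{lemma}
\begin{proof}
Let $N_j$ be the number of actors in level $j$, and let $\omega_j=2^{j-L}$. The home of an actor of level $j$ consists of $\max_hN_h$ resources, with equal coefficients summing to $\omega_j/N_j$. Her price is $\omega_jH_j^d/(10N_j)$. Then $A<2$, and the prices of level $L$ sum to $H_L^d/10$. This gives the claimed bound.

For a set $W$ of actors of level $j$, we say that a set $U$ of actors \emph{blocks} $W$ when it is positioned as follows. The set $U$ is divided into $|U|/H_j$ teams of size $H_j$, the union of the homes of $W$ is divided into as many parts of equal size, and each team occupies one part. Below, $|U|$ is always a power of two between $H_j$ and $\max_hN_h$, so these divisions are possible. The home of a blocked actor has delay exactly ten times her price. An actor of $U$ has delay
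\begin{equation}\label{eq:block}
\frac{H_j^{d+1}\,\omega_j\,|W|}{N_j\,|U|},
\end{equation}
and no more than this while her team is incomplete.

In both scripts, the whole of level $L$ blocks the whole of level $0$ at all times, and the steps of level $L$ leave the positions unchanged. Here (\ref{eq:block}) is at most $H_0^{d+1}/N_L$, which by (\ref{eq:c2}) does not exceed the price of level $L$. All other actors begin and end each round in the empty position.

\emph{Script (a).} Divide level $j$ into $B_1\cdots B_j$ groups of equal size. This size is $B_j$ for $j<L$, and $1$ for $j=L$. Arrange the groups in a tree in which each group of level $j-1$ has $B_j$ children in level $j$. We define recursively what it means to \emph{run} a group $U$. If $U$ is in level $L$, its actor makes a step. Otherwise we do the following for each child $W$ of $U$ in turn:
\begin{enumerate}
\item the actors of $U$ step, one at a time, to positions blocking $W$;
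\item $W$ is run;
\item the actors of $U$ step back to the empty position, in the reverse order.
\end{enumerate}
A round is a run of the root.

\emph{Script (b).} We define recursively what it means to \emph{execute} a step of an actor $v$ of level $j$. If $j=0$, the step is simply made. Otherwise:
\begin{enumerate}
\item we execute, one at a time, steps that take all the actors of level $j-1$ to positions blocking $\{v\}$;
\item $v$ makes her step;
\item we execute, in the reverse order, steps that take level $j-1$ back to the empty position.
\end{enumerate}
A round executes one step of each actor of level $L$. Every step in level $j$ causes two steps of each actor of level $j-1$, which gives the stated counts.

\emph{Admissibility.} In both scripts an actor makes a step only while she is blocked, so (A2) holds. For $j\ge1$, each part of the homes of level $j$ is filled by one team and emptied in the reverse order, and nobody else enters it in the meantime. Hence an actor leaves a position at the delay at which she took it. This also holds for empty positions and for level $L$, whose delays never change.

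It remains to compare (\ref{eq:block}) with the price when $U$ lies in level $j-1$ and $W$ in level $j$. In both scripts $|U|=B_{j-1}$ and $|U|/N_{j-1}=B_j|W|/N_j$. Using $\omega_j=2\omega_{j-1}$ and (\ref{eq:c1}), we see that (\ref{eq:block}) equals
\[
\frac{2\,\omega_{j-1}H_j^{d+1}}{B_jN_{j-1}}\le\frac{\omega_{j-1}H_{j-1}^d}{10N_{j-1}},
\]
and the right side is the price of level $j-1$. This proves (A1).
\qed
\end{proof}

\paragraph{Choice of the parameters.}
We can now complete the construction.

\begin{proof}[of Theorem \ref{thm:lb}]
Every ratio is at least $1$, so we may assume that $m$ exceeds any given constant depending on $d$. Let $L^*=\lceil\log_{1/\alpha}\log m\rceil$. By (\ref{eq:eps}), $m^{\epsilon_{L^*}}\le2^d$. Hence the claim for $L^*$ implies the claim for all larger $L$, and we may assume $L\le L^*$.

Let $B$ be the largest power of two not exceeding $m/8$. Set
\[
c=\frac{4^{-d}}{20},\qquad \theta=B^{-(1+\epsilon_L)/(d+1)},\qquad B_j=2^{j-L}B,\qquad h_j=c\,B_j\,\theta^{\alpha^j}.
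\]
By (\ref{eq:eps}), $B_j\ge h_j\ge c\,2^{-L}B\theta\ge c\,2^{-L}B^{1/3}$. This is at least $1$ for large $m$, because $2^L$ is polylogarithmic in $m$. Let $H_j$ be the power of two with $h_j/2<H_j\le h_j$.

We check (\ref{eq:c1}). We have $H_j\le cB_j\le B_{j-1}$. Since $(d+1)\alpha^j=d\alpha^{j-1}$,
\[
20\,H_j^{d+1}\le20\,c^{d+1}B_j^{d+1}\theta^{d\alpha^{j-1}}=B_j\,(h_{j-1}/2)^d\le B_jH_{j-1}^d .
\]
We check (\ref{eq:c2}). We have $H_0\le B_0\le B_L$. By (\ref{eq:eps}), $\theta^{d\alpha^L}=B^{-\epsilon_L}$, and so
\[
10\,H_0^{d+1}\le10\,c^{d+1}B^{d-\epsilon_L}\le(c/2)^dB^{d-\epsilon_L}=(h_L/2)^d\le H_L^d .
\]
The last line also shows that $H_L^d=\Omega(m^{d-\epsilon_L})$.

If $m=\beta$, we apply Lemma \ref{lem:script} to script (a) of Lemma \ref{lem:levels}. The game has at most $2(B+\dots+B^L+B^L)\le6B^L\le\beta^L\le n$ players, and each of them moves between $1$ and $2B\le\beta$ times per round.

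If $m=n$, we use script (b). The game has at most $4B\le n$ players, and each of them moves between $1$ and $(2B)^L\le n^L\le\beta$ times per round.

Finally, we bring the number of players up to $n$ by adding \emph{idle} players. Each has a single strategy, of cost zero, and moves once per round. All rounds are now $\beta$-bounded coverings of the same length $T$.
\qed
\end{proof}

Let $\mathcal{R}(n,\beta,k)$ be the supremum of the approximation ratio after $k$ $\beta$-bounded $T$-coverings, taken over all $T$, all games of degree $d$ with $n$ players, and all such dynamics.

\begin{corollary}\label{cor:main}
Let $k\ge k_0$ and $\lambda=\log_mM$. Then
\[
m^{d-\epsilon_{\lfloor\lambda\rfloor}}\lesssim\mathcal{R}(n,\beta,k)\lesssim m^{d-\epsilon_{\lceil\lambda\rceil}}.
\]
In particular, $\mathcal{R}=\Theta(m^{d-\epsilon_\lambda})$ if $\lambda$ is an integer. Moreover, along any sequence of parameters, $\mathcal{R}$ has order $m^d$ if and only if $\log_{1/\alpha}\log m-\lambda$ is bounded from above.
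\end{corollary}
\begin{proof}
The two bounds are Theorems \ref{thm:lb} and \ref{thm:ub}. By (\ref{eq:eps}), both $\epsilon_{\lfloor\lambda\rfloor}$ and $\epsilon_{\lceil\lambda\rceil}$ are $\Theta(\alpha^\lambda)$. Hence $m^d/\mathcal{R}$ is bounded exactly when $\alpha^\lambda\log m$ is bounded.
\qed
\end{proof}

For linear games with $\beta\ge n$, Theorem \ref{thm:ub} gives $\mathcal{R}=O(\beta^{6/7})$: use $L=2$ if $\beta\le n^2$, and $\mathcal{R}=O(n)$ otherwise. So, as $\beta\to\infty$, the $O(\beta)$ bound of \cite{FMS12} is tight exactly when $n\ge\beta^{\log\log\beta-O(1)}$.

\section{Dynamics without Fairness}\label{sec:live}

We now drop the bound $\beta$ and ask what the $T$-Minimum Liveness Condition guarantees by itself. The additional fact we exploit is that raising a congestion by $\sigma$ takes $\sigma$ moves.

We keep the notation of Subsection \ref{sub:ub}, including the scaling $\opt=1$. For a $T$-covering and an integer $\tau\ge1$, let $\Delta(\tau)$ be the maximum of $\gamma(D)$ over the sets $D$ that have at most one move per player and lie within at most $\tau$ consecutive moves. Thus $\Delta(T)=P$.

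\begin{lemma}\label{lem:window}
For all integers $\sigma,\tau\ge1$, we have $\Delta(\tau)\lesssim\sigma^d+\bigl(Q+\lfloor(\tau-1)/\sigma\rfloor\,\Delta(\sigma)\bigr)^\alpha$.
\end{lemma}
\begin{proof}
Let $D\subseteq(u,v]$ attain $\Delta(\tau)$, where $0\le u<v\le T$ and $v-u\le\tau$. Put $h=\lfloor(v-u-1)/\sigma\rfloor$, $X=\{u+\sigma,u+2\sigma,\dots,u+h\sigma\}$ and $Z=\bn^u+Y(u,v;X)$.

The set $V(X)\cap(u,v]$ is covered by $h$ intervals of length $\sigma$, and it has at most one move per player in each of them. Lemmata \ref{lem:build} and \ref{lem:P}(ii) therefore give $\Psi(Z)\lesssim Q+h\Delta(\sigma)$.

For $t\in D$, the state $S^{t-1}$ is reached within $\sigma-1$ moves from a time in $X\cup\{u\}$. So $n_e(S^{t-1})\le Z_e+\sigma-1$ for every $e$. By (\ref{eq:br}) and Lemma \ref{lem:holder} with $b=r=1$,
\[
\gamma(D)\lesssim\sum_{i=1}^n\sum_{e\in s_i^*}f_e(\sigma)+\sum_{t\in D}\phi_t(Z)\lesssim\sigma^d+\Psi(Z)^\alpha .
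\]
\qed
\end{proof}

\begin{theorem}\label{thm:live}
Consider a congestion game of degree $d$, and a dynamics that starts in any state and satisfies the $T$-Minimum Liveness Condition. Every state reached after at least $Tk_0$ best responses has approximation ratio $O\bigl(T^{d(d+1)/(3d+2)}\bigr)$. For linear games the ratio is $O(T^{2/5})$.
\end{theorem}
\begin{proof}
Let $\Lambda=T^{d(d+1)/(3d+2)}$, $\sigma=\lceil\Lambda^{1/(d+1)}\rceil$ and $\tau=\lceil\Lambda^{1/d}\rceil$. Then
\[
\sigma^d\lesssim\Lambda^\alpha\le Q^\alpha,\qquad
\frac\tau\sigma\le2\Lambda^{\frac1{d(d+1)}}\le2Q^{1-\alpha},\qquad
\frac T\tau\le\Lambda^{\frac1d+\frac1{d+1}}=\Lambda^{\frac1\alpha-\alpha}.
\]
We apply Lemma \ref{lem:window} to the pairs $(\sigma,\sigma)$, $(\sigma,\tau)$ and $(\tau,T)$ in turn:
\begin{align*}
\Delta(\sigma)&\lesssim\sigma^d+Q^\alpha\lesssim Q^\alpha,\\
\Delta(\tau)&\lesssim\sigma^d+\Bigl(Q+\frac\tau\sigma Q^\alpha\Bigr)^\alpha\lesssim Q^\alpha,\\
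P=\Delta(T)&\lesssim\tau^d+\Bigl(Q+\frac T\tau Q^\alpha\Bigr)^\alpha\lesssim\Lambda+Q^\alpha+\Lambda^{1-\alpha^2}Q^{\alpha^2}.
\end{align*}
Each of the last three terms is at most $\Lambda^{1-\alpha}Q^\alpha$, so Lemma \ref{lem:contract} applies.
\qed
\end{proof}

Two levels of the construction in Subsection \ref{sub:lb} suffice to match this bound.

\begin{theorem}\label{thm:livelb}
Let $2n\le T\le n^{(3d+2)/(2d+1)}$. For every $k\ge1$ there are a congestion game of degree $d$ with $n$ players and a dynamics consisting of $k$ $T$-coverings, all of whose states have approximation ratio $\Omega\bigl(T^{d(d+1)/(3d+2)}\bigr)$.
\end{theorem}
\begin{proof}
We may assume that $T$ is large. For a power of two $y\ge1$, take $L=1$ and
\[
H_0=y^d,\qquad H_1=B_0=16\,y^{d+1},\qquad B_1=2^{4d+9}\,y^{2d+1}.
\]
Then $20H_1^{d+1}\le2^{4d+9}y^{(d+1)^2}=B_1H_0^d$ and $10H_0^{d+1}\le16^dy^{d(d+1)}=H_1^d$, so (\ref{eq:c1}) and (\ref{eq:c2}) hold. Lemmata \ref{lem:script} and \ref{lem:levels} give a dynamics with at most $4B_1=O(y^{2d+1})$ players, at most $6B_0B_1=O(y^{3d+2})$ moves per round, and ratio $\Omega(y^{d(d+1)})$ in every state.

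Let $y$ be the largest power of two for which $4B_1<n$ and $6B_0B_1\le T/2$. Since $n\ge T^{(2d+1)/(3d+2)}$, we have $y=\Omega(T^{1/(3d+2)})$. Add idle players until there are $n$ players. There is at least one idle player, and there are at most $n\le T/2$ of them. So their moves can complete each round to a $T$-covering.
\qed
\end{proof}

\section{Conclusion and Open Problems}\label{sec:concl}

An adversarial scheduler can turn unfairness into social cost only to the extent that it can nest time scales, and about $\log_mM$ of them are available. In linear games the ratio has order $\min\{n,\beta\}^{2/3}$ when the two parameters are equal. It reaches order $\min\{n,\beta\}$, as this minimum grows, only when one parameter is superpolynomial in the other. In particular, coverings of polynomial length always lead to a ratio that is polynomially smaller than $n$.

Two questions remain open. The first is the exact exponent when $\log_mM$ is a fixed non-integer, where Corollary \ref{cor:main} only places it between its values at the two neighbouring integers. The second is whether our lower bounds, for $\beta$ polynomial in $n$, can be sustained for exponentially many coverings in games of size polynomial in $n$.

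\begin{thebibliography}{99}

\bibitem{ARV08}
H.~Ackermann, H.~R\"oglin, and B.~V\"ocking.
On the impact of combinatorial structure on congestion games.
\emph{Journal of the ACM}, 55(6), 2008.

\bibitem{ABI86}
N.~Alon, L.~Babai, and A.~Itai.
A fast and simple randomized parallel algorithm for the maximal independent set problem.
\emph{Journal of Algorithms}, 7(4), 1986.

\bibitem{AAE05}
B.~Awerbuch, Y.~Azar, and A.~Epstein.
The price of routing unsplittable flow.
In \emph{STOC}, 2005.

\bibitem{AAEMS08}
B.~Awerbuch, Y.~Azar, A.~Epstein, V.~S.~Mirrokni, and A.~Skopalik.
Fast convergence to nearly optimal solutions in potential games.
In \emph{ACM Conference on Electronic Commerce}, 2008.

\bibitem{CK05}
G.~Christodoulou and E.~Koutsoupias.
The price of anarchy of finite congestion games.
In \emph{STOC}, 2005.

\bibitem{CMS06}
G.~Christodoulou, V.~S.~Mirrokni, and A.~Sidiropoulos.
Convergence and approximation in potential games.
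In \emph{STACS}, 2006.

\bibitem{FPT04}
A.~Fabrikant, C.~H.~Papadimitriou, and K.~Talwar.
The complexity of pure Nash equilibria.
In \emph{STOC}, 2004.

\bibitem{FFM12}
A.~Fanelli, M.~Flammini, and L.~Moscardelli.
The speed of convergence in congestion games under best-response dynamics.
\emph{ACM Transactions on Algorithms}, 8(3), 2012.

\bibitem{FM11}
A.~Fanelli and L.~Moscardelli.
On best response dynamics in weighted congestion games with polynomial delays.
\emph{Distributed Computing}, 24(5), 2011.

\bibitem{FMS12}
A.~Fanelli, L.~Moscardelli, and A.~Skopalik.
On the impact of fair best response dynamics.
In \emph{MFCS}, 2012. Preprint: arXiv:1104.5642, 2011.

\bibitem{R73}
R.~W.~Rosenthal.
A class of games possessing pure-strategy Nash equilibria.
\emph{International Journal of Game Theory}, 2, 1973.

\bibitem{T05}
M.~Talagrand.
\emph{The Generic Chaining}.
Springer, 2005.

\end{thebibliography}

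\end{document}
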